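# Accelerated Personalized Federated Learning with Sparse Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse personalized federated learning aims to make communication depend on the number $s$ of nonzero weights rather than on the dimension $d$. The convergence theorem for its FedMac formulation does not achieve this: it gives a sublinear rate to a heterogeneity-dependent error floor and does not bound the message length. Later accelerated methods remove the floor, but their communication bounds are linear in $d$. We propose `FedAsm`, an accelerated method with sparse messages. With $N$ clients, $S$ of them sampled per round, and condition number $\kappa$, it reaches accuracy $\varepsilon$ in $O\big((N/S+\sqrt{N\kappa}/S+\sqrt\kappa)\log(\kappa/\varepsilon)\big)$ rounds, while a sampled client uploads $\tilde O(s)$ bits on average. The supports are unknown and may differ between clients, and no data similarity, incoherence or strict complementarity is assumed. For $S\le\sqrt N$, uploads and broadcasts total $\tilde O(s(N+\sqrt{N\kappa}))$ bits. With at least logarithmically many clients, this is optimal up to logarithms among all interactive protocols, on the class of nearly sparse problems that our theorem covers.

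## 1 Introduction

In federated learning (FL), clients train models through a server without pooling their data [2]. Their distributions differ, which calls for personalized models [3, 4], and their links are slow, which calls for short messages. Liu et al. [1] address both needs with the FedMac objective, which couples an $\ell_1$-regularized global model to $\ell_1$-regularized client models through their inner products.

Their main result, Theorem 1 of [1], concerns a smoothed version of this objective. It bounds the optimality gap after $t$ rounds by terms of order $1/t$ and $1/\sqrt t$, a local-solver error, and a heterogeneity term $\sigma_F^2/\mu_F$ that does not decay. It implies no saving in communication.

Proving such a saving is difficult because the iterates can be dense even when the solution is sparse, and accelerated methods are sensitive to the error made by pruning them. This paper shows that an unknown support costs only logarithmic factors, from the first round on and at the accelerated rate.

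### 1.1 Main Contributions

First, we prove that `FedAsm` converges linearly to the optimal global and personalized models, for both the exact and the smoothed $\ell_1$-norm. Its round count matches that of mini-batch accelerated methods that send dense vectors.

Second, and this is the main advance, we bound the length of its messages. Under full participation each link carries $\tilde O(s\sqrt\kappa)$ bits in total. The best two-way bound that we know of for heterogeneous strongly convex FL is $\tilde O(d\sqrt\kappa)$ [9].

Finally, we prove a nearly matching lower bound on the total number of bits, with no restriction on the protocol. For exactly sparse models it is nearly tight when $\kappa=O(N)$. For larger $\kappa$ the matching instances are nearly sparse.

### 1.2 Organization and Main Notations

Section 2 discusses earlier work. Section 3 constructs the compressor, and Section 4 gives the problem and the algorithm. Section 5 states the results, and Section 6 concludes. All proofs are in the Appendix.

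| Definition | Notation |
|---|---|
| Average over all clients | $\operatorname{avg}_i=\frac1N\sum_{i=1}^N$ |
| Euclidean norm | $\lVert v\rVert$ |
| Mixed norm | $\lVert v\rVert_{(s)}=\max\{\lVert v\rVert,\lVert v\rVert_1/\sqrt s\}$ |
| Keeping the $s$ entries of largest magnitude | $\operatorname{Top}_s(v)$ |
| Soft thresholding | $\operatorname{soft}_\vartheta(x)=\operatorname{sign}(x)(\lvert x\rvert-\vartheta)_+$ |
| Order up to logarithms of the problem parameters and accuracy | $\tilde O$ |

Scalar functions act on vectors entrywise.

## 2 Background and Related Work

### 2.1 Accelerated FL Methods

Hanzely et al. [4] obtain optimal accelerated round counts for quadratically coupled personalization, and ProxSkip [5] obtains acceleration through local training. With client sampling, 5GCS [6] needs $\tilde O(N/S+\sqrt{N\kappa/S})$ rounds. Mini-batch Katyusha [7], read as a federated method, needs $\tilde O(N/S+\sqrt{N\kappa}/S+\sqrt\kappa)$. TAMUNA [8] and BiCoLoR [9] combine acceleration with compression. Removing the heterogeneity floor of [1] is therefore within reach of known methods. All of these communication bounds, however, contain a term linear in $d$.

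### 2.2 FL with Sparse Communication

Grishchenko et al. [10] obtain two-way sparse messages once the support has been identified, under a nondegeneracy condition. Ren and Haupt [11] use truncated messages to reach statistical accuracy under a common data model. Acharya et al. [12] combine mirror descent with random sparsification; their cost is logarithmic in $d$ but polynomial in the inverse accuracy. Sparse-ProxSkip [13] studies pruning together with accelerated local training experimentally.

A sparse global model is not enough by itself, since sparse mean estimation requires communication linear in $d$ [14, 15]. We use the fact that the personalized models are sparse too.

### 2.3 Techniques Used

Our mirror map is a capped variant of the hyperbolic entropy [16], and measuring sampling noise in a local norm is familiar from matrix games [17]. We also use randomized rounding and nonuniform sparsification [18, 19], learned gradient shifts [20], the directions of projective splitting [21], the primal–dual form of momentum [22], and restarts with hard thresholding [23]. The new step is a compressor whose resolution follows the curvature of the mirror map, so that its noise is absorbed by the residuals of the splitting. The lower bound adapts the hide-and-seek arguments of [14, 15].

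## 3 Towards Sparse Messages without Slowdown

We first give the idea informally. Sending a number $v$ with probability $p$ and rescaling it creates variance about $v^2/p$. If the message is added to a mirror variable at which the mirror map has slope $p$, this noise costs only about $v^2$, the same as an uncompressed step. We choose a map whose slope is proportional to the current distance of the coordinate from a sparse reference point. The sampling probabilities then sum to a normalized $\ell_1$-distance, which is $\tilde O(s)$.

For the formal construction, fix a radius $R>0$ and an integer $T\ge2$. Put
$$\Lambda=2\ln T,\qquad a=\frac{R}{\sqrt s\,\Lambda},\qquad \tau=\frac{R}{\sqrt s\,T},\qquad \pi(x)=\min\{1,e^{|x|/a-\Lambda}\}.\tag{1}$$
Define $\psi$ by $\psi''=\pi$ and $\psi(0)=\psi'(0)=0$. Direct calculation gives
$$\pi(x+y)\le e^{|y|/a}\pi(x),\qquad 0\le\pi(x)-T^{-2}\le|\psi'(x)|/a.\tag{2}$$

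**Definition 1 (Compressor).** Let $v\in\mathbb R^d$, $p\in[T^{-2},1]^d$, $\vartheta\ge\tau$ and $n\in\{1,\dots,T\}$. The vector $Q(v;p,\vartheta,n)$ has independent entries, defined as follows.

- If $|v_j|\le\vartheta/n$, entry $j$ is zero.
- Otherwise, $v_j$ is rounded without bias to the neighboring points of the grid $J_j\mathbb Z$. Here $J_j$ is the largest of $a,a/2,a/4,\dots$ for which the rounding variance is at most $\min\{v_j^2/p_j,\ a^2/(4n^2)\}$.

An entry $\pm kJ_j$ is sent as $k$ identical *tokens*. A token records $j$, the sign, and the integer $\log_2(a/J_j)$.

## 4 FedAsm

### 4.1 FedAsm: Problem Formulation

Let $\phi_0=\|\cdot\|_1$, and let $\phi_\rho(x)=\rho\sum_j\log\cosh(x_j/\rho)$ for $\rho>0$. Given $\gamma,\gamma_w,\rho\ge0$, the FedMac problem [1] is to minimize $F=\operatorname{avg}_iF_i$, where
$$F_i(w)=\min_{\theta}\{\ell_i(\theta)+\gamma\phi_\rho(\theta)-\lambda\langle\theta,w\rangle\}+\frac\lambda2\|w\|^2+\gamma_w\phi_\rho(w).\tag{3}$$
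As in [1], $S$ sampled clients upload in each round, and the server's broadcast reaches all clients. A broadcast is counted once.

**Assumption 1 (Strong convexity).** Each $\ell_i:\mathbb R^d\to\mathbb R$ is $\mu$-strongly convex, and $0<\lambda<\mu$.

Set
$$\omega=\lambda/\mu,\qquad \kappa=1/(1-\omega),\qquad L=\sqrt\kappa.$$

**Remark 1.** The condition $\lambda<\mu$ is missing from Proposition 1 of [1], but it cannot be dropped. For $\ell_i=\frac\mu2\|\cdot\|^2$ and $\gamma=\gamma_w=0$, we have $F(w)=\frac\lambda2(1-\lambda/\mu)\|w\|^2$, which is unbounded below if $\lambda>\mu$. We do not treat nonconvex losses.

### 4.2 FedAsm: Algorithm

For $\alpha\in(0,1]$, the local problem is
$$\theta_i^\alpha(y)=\arg\min_\theta\Big\{\ell_i(\theta)+\gamma\phi_\rho(\theta)-\frac{(1-\alpha)\mu}{2}\|\theta\|^2-\alpha\lambda\langle\theta,y\rangle\Big\}.\tag{4}$$
It is $\alpha\mu$-strongly convex. For $\alpha=1$ it is the local problem of [1].

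**Assumption 2 (Local accuracy).** Conditionally on the past, the local solver returns $\tilde\theta$ with $\mathbb E\|\tilde\theta-\theta_i^\alpha(y)\|^2\le\delta^2/\alpha^2$. Its randomness is independent of the client sampling.

The solver may be biased. For example, suppose that mini-batch losses are $\mu$-strongly convex, that sample gradients have variance at most $\gamma_\ell^2$, and that the mini-batch version of (4) is solved to squared subgradient norm $\nu$. Strong monotonicity between $\tilde\theta$ and $\theta_i^\alpha(y)$ then gives Assumption 2 with $\delta^2=2(\gamma_\ell^2/|\mathcal D|+\nu)/\mu^2$, where $|\mathcal D|$ is the batch size. This is the $\delta$ of [1].

**Proposition 1.** Let Assumption 1 hold, and put $r(w)=\frac1{2L}\|w\|^2+\frac{L\gamma_w}{\lambda}\phi_\rho(w)$.

(a) We have $(L/\lambda)F_i=f_i+r$, where $f_i$ is convex and $\omega L$-smooth, with $\nabla f_i(w)=L(\omega w-\theta_i^1(w))$.

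(b) For $\sigma>0$ and $\alpha=\sigma/(\sigma+\omega L)$, the envelope $G_i(y)=\min_x\{f_i(x)+\frac\sigma2\|x-y\|^2\}$ has gradient $\alpha L(\omega y-\theta_i^\alpha(y))$.

Thus $F$ has a unique minimizer $w^\star$. Write $\theta_i^\star=\theta_i^1(w^\star)$ and $u_i^\star=\nabla f_i(w^\star)=L(\omega w^\star-\theta_i^\star)$. We measure the distance from sparsity by
$$\zeta_s^2=\|w^\star-\operatorname{Top}_s w^\star\|_{(s)}^2+\operatorname{avg}_i\|u_i^\star-\operatorname{Top}_s u_i^\star\|_{(s)}^2 .$$
It vanishes if $|\operatorname{supp}w^\star\cup\operatorname{supp}\theta_i^\star|\le s$ for each $i$. It always vanishes for $s=d$.

The algorithm takes $s$, an accuracy $\varepsilon$, a bound $\Delta_0\ge\|w^\star\|_{(s)}^2+\operatorname{avg}_i\|\theta_i^\star\|_{(s)}^2$, and an integer $1\le b\le\min\{S,N/S\}$. The server relays $b$ client messages per round. The other parameters are
$$q=\frac SN,\quad c=\frac1{200},\quad \sigma=\min\{L,\sqrt{b/q}\},\quad \eta=cq\sigma,\quad T=\Big\lceil\frac{2^{14}L}{\eta}\Big\rceil,$$
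with $\alpha$ as in Proposition 1. Since $qb\le1$, they satisfy
$$1\le\sigma\le L,\quad \eta\le c,\quad \eta\sigma\le cb,\quad \eta b\le c\sigma,\quad b\le T,\quad 2^{14}L\le\eta T\le2^{15}L.\tag{5}$$

**Algorithm 1 (`FedAsm`).** Initialize $w^0=h_i^0=z_i=0$ and $R=2\sqrt{\kappa\Delta_0}$. While $R>\varepsilon$, run the following *stage*.

Define $a,\tau,\pi,\psi$ from (1), set $X=H_i=0$, and repeat Steps 1–5 for $T$ rounds.

1. Put $w=w^0+\psi'(X)$, $h_i=h_i^0+\psi'(H_i)$ and $y_i=(bz_i+w+h_i/\sigma)/(b+1)$. Draw a uniform set $\mathcal S$ of $S$ clients and a uniform subset $\mathcal B\subseteq\mathcal S$ of size $b$.
2. **Clients execute.** Each $i\in\mathcal S$ computes $\tilde\theta_i\approx\theta_i^\alpha(y_i)$ and $\tilde g_i=\alpha L(\omega y_i-\tilde\theta_i)-h_i$. It uploads
$$m_i=Q(c\tilde g_i;\pi(H_i),\tau/q,1)\quad\text{and, if } i\in\mathcal B,\quad m_i'=Q(-\eta\tilde g_i/b;\pi(X),\tau,b).$$
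3. Put $X'=\operatorname{soft}_{2\tau}(X+\sum_{i\in\mathcal B}m_i')$ and $w'=w^0+\psi'(X')$. Put $H_i'=\operatorname{soft}_{2\tau/q}(H_i+m_i)$ for $i\in\mathcal S$, and $H_i'=H_i$ otherwise.
4. **Server executes.** Compute $e=\operatorname{prox}_r(w'-\operatorname{avg}_ih_i)-w'$. Broadcast $(m_i')_{i\in\mathcal B}$ and
$$m_0=Q\big(\eta e;\max\{\pi(X'),\operatorname{avg}_i\pi(H_i')\},\tau,1\big).$$
5. Set $X\leftarrow\operatorname{soft}_{2\tau}(X'+m_0)$. For every $i$, set $H_i\leftarrow\operatorname{soft}_{2\tau}(H_i'+m_0)$ and $z_i\leftarrow y_i+(w'-w)/b$.

End the stage by averaging over its rounds:
$$w^0\leftarrow\operatorname{Top}_s\Big(\tfrac1T\sum w'\Big),\quad h_i^0\leftarrow\operatorname{Top}_s\Big(\tfrac1T\sum h_i\Big),\quad z_i\leftarrow\tfrac1T\sum y_i,\quad R\leftarrow R/2.$$
After the last stage, output $\hat w=w^0$ and local solutions $\hat\theta_i\approx\theta_i^1(\hat w)$.

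The server can reconstruct $X$ and every $H_i$ from the messages. Client $i$ can reconstruct $X$, $X'$, $H_i$ and $z_i$ from the broadcasts and its own uploads. In particular, restarts need no communication.

## 5 Theoretical Analysis

### 5.1 Convergence Analysis

The first two lemmas concern the compressor alone. The other two use Assumptions 1 and 2.

**Lemma 1 (Bounded message length).** A token takes $O(\log(2d\Lambda))$ bits. The expected number of tokens in $Q(v;p,\vartheta,n)$ is at most
$$\frac{3n\|v\|^2}{a\vartheta}+2\sum_j(p_j-T^{-2})+\mathbf 1_{\{n>1\}}\frac{8n^2\|v\|^2}{a^2}.$$

For a center $x^0$ and a target $x^\star$, define the Fenchel–Young gap
$$D(X)=\sum_j\big[\psi(X_j)-X_j(x_j^\star-x_j^0)+\psi^*(x_j^\star-x_j^0)\big]\ge0 .$$

**Lemma 2 (Bounded compression error).**

(a) $D(0)\le\frac12\|x^\star-x^0\|^2+\frac R{\sqrt s}\|x^\star-x^0\|_1$.

(b) Let $X^+=\operatorname{soft}_{2\vartheta}\big(X+\sum_{k=1}^nQ(v_k;p,\vartheta,n)\big)$, with independent roundings. Put $x=x^0+\psi'(X)$ and $x^+=x^0+\psi'(X^+)$. Then
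$$\begin{aligned}\mathbb E[D(X^+)-D(X)]\le{}&\mathbb E\Big[\Big\langle\sum_kv_k,x^+-x^\star\Big\rangle-\frac12\|x^+-x\|^2\Big]+\sum_{k,j}\Big(1+\frac{22\pi(X_j)}{p_j}\Big)v_{kj}^2\\&-\vartheta\,\mathbb E\|\psi'(X^+)\|_1+3\vartheta\|x^\star-x^0\|_1 .\end{aligned}$$

From now on, $D_0$ has center $w^0$ and target $w^\star$, and $D_i$ has center $h_i^0$ and target $u_i^\star$. Put $y_i^\star=w^\star+u_i^\star/\sigma$, so that $\nabla G_i(y_i^\star)=u_i^\star$, and let
$$B_i(y)=G_i(y)-G_i(y_i^\star)-\langle u_i^\star,y-y_i^\star\rangle\ge0.$$
The stage potential and the round potential are
$$\Psi=\|w^0-w^\star\|_{(s)}^2+\operatorname{avg}_i\big[\|h_i^0-u_i^\star\|_{(s)}^2+\eta bB_i(z_i)\big],$$
$$V=D_0(X)+\operatorname{avg}_i\big[D_i(H_i)+\eta bB_i(z_i)\big],$$
where $\Psi$ is evaluated at the start of the stage.

For every client, sampled or not, put
$$u_i=\nabla G_i(y_i),\qquad g_i=u_i-h_i,\qquad P_i=\langle u_i-u_i^\star,\ y_i-u_i/\sigma-w^\star\rangle.$$
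With a superscript $+$ denoting the value after Step 5, define
$$\Gamma=\operatorname{avg}_i\big[\|g_i\|^2/\sigma+P_i\big]+\|e\|^2+\|w'+e-w^\star\|^2/L,$$
$$A=\|\psi'(X')\|_1+\|\psi'(X^+)\|_1+\operatorname{avg}_i\big[\mathbf 1_{\{i\in\mathcal S\}}\|\psi'(H_i')\|_1+\|\psi'(H_i^+)\|_1\big].$$

**Lemma 3 (One-round progress).** We have $P_i\ge\|u_i-u_i^\star\|^2/L$ and
$$\|w'-w^\star\|^2+\operatorname{avg}_i\|h_i-u_i^\star\|^2\le2L\Gamma.\tag{6}$$
Conditionally on the start of the round,
$$\mathbb E\big[V^+-V+\eta\Gamma/4+\tau A\big]\le5\eta L^3\delta^2+6\tau\sqrt{2s\Psi}.$$

**Lemma 4 (One-stage contraction).** Suppose that $\mathbb E\Psi\le R^2$ and $R\ge\max\{16\zeta_s,500\kappa\delta\}$. Then
$$\mathbb E\sum_{t=1}^T(\eta\Gamma_t/4+\tau A_t)\le12R^2,\tag{7}$$
and the potential after the restart satisfies $\mathbb E\Psi^{\rm new}\le R^2/4$.

**Remark 2.** The budget (7) is used twice. Its first part gives the contraction. Both parts together bound the quantities in Lemma 1, and hence the communication.

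**Theorem 1.** Let Assumptions 1 and 2 hold. Let $0<\varepsilon\le\sqrt{\Delta_0}$, and suppose that $\zeta_s\le\varepsilon/16$ and $\delta\le\varepsilon/(500\kappa)$. Then Algorithm 1 stops after
$$O\Big(\Big(\frac NS+\sqrt{\frac{N\kappa}{Sb}}\Big)\log\frac{4\kappa\Delta_0}{\varepsilon^2}\Big)$$
rounds, with the following guarantees.

(a) The global model $\hat w$ is $s$-sparse, and
$$\mathbb E\|\hat w-w^\star\|^2\le\varepsilon^2,\qquad \mathbb E[F(\hat w)-F(w^\star)]\le\lambda\varepsilon^2/2+2\gamma_w\sqrt s\,\varepsilon.$$

(b) Every personalized model satisfies $\mathbb E\|\hat\theta_i-\theta_i^\star\|^2\le2\varepsilon^2$.

(c) Let $\Lambda_b=\Lambda(1+b\Lambda/T)$. In expectation and on average over the rounds of each stage, the uploads contain $O(s\Lambda_b)$ tokens per sampled client, and the broadcast contains $O(bs\Lambda_b)$ tokens.

Here $\Lambda=O(\log(2\kappa N/S))$, $\Lambda_1\le2\Lambda$ and $\Lambda_b\le2\Lambda^2$. All implied constants are absolute.

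**Remark 3.** For exactly sparse models, or for any instance with $s=d$, every accuracy is attainable by solving the local problems accurately enough. Heterogeneity enters only through $\Delta_0$, inside a logarithm. Part (b) gives convergence to each client's own optimum, whereas Theorem 1(b) of [1] places the client models, on average, in a ball around $w^\star$. The bounds on the number of tokens do not depend on $d$.

### 5.2 Theoretical Performance Superiority

Theorem 1 gives the following costs, up to logarithmic factors.

| Setting | Rounds | Bits per upload | Bits per broadcast |
|---|---|---|---|
| $S=N$, $b=1$ | $\sqrt\kappa$ | $s$ | $s$ |
| Any $S$, $b=1$ | $N/S+\sqrt{N\kappa/S}$ | $s$ | $s$ |
| Any $S$, $b=\lfloor\min\{S,N/S\}\rfloor$ | $N/S+\sqrt{N\kappa}/S+\sqrt\kappa$ | $s$ | $bs$ |

The three round counts are those of [5], [6] and [7], which send $d$-dimensional vectors. In the last row, any $S\le\sqrt N$ gives a total of $\tilde O(s(N+\sqrt{N\kappa}))$ bits.

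To show that this total is nearly optimal, we allow arbitrary randomized interactive protocols. Messages are self-delimiting and visible to everyone, shared randomness is free, and the server produces the output.

**Theorem 2.** Let $s\ge5$, $d\ge s\sqrt\kappa$, $N\ge288\ln(s\kappa)$ and $\varepsilon>0$. Put $\gamma=\rho=0$ and $\Delta_0=2000N\varepsilon^2$. There is a $\gamma_w>0$ with the following property.

Suppose that a protocol always sends at most $M$ bits. Suppose also that, on every instance satisfying Assumption 1, the bound $\Delta_0$ and $\zeta_s\le\varepsilon/16$, it achieves $\|\hat w-w^\star\|\le4\varepsilon$ with probability at least $7/8$. Then
$$M=\Omega\Big(\frac{s(N+\sqrt{N\kappa})}{\ln(s\kappa)}\Big).$$
If correctness is required only when $\zeta_s=0$, then for a suitable $\gamma_w$ we still have $M=\Omega(sN/\ln(s\kappa))$.

**Remark 4.** Stop `FedAsm` once it has sent 16 times its bound on the expected number of bits. By Markov's inequality, the result is a protocol of the kind in Theorem 2. The two theorems therefore match up to logarithms on this class.

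## 6 Conclusions

When the optimal global and personalized models are sparse, the FedMac problem can be solved at the accelerated rate with communication proportional to their sparsity, up to logarithms. The method needs $s$, $\mu$ and $\Delta_0$ as inputs, keeps per-client state at the server, and requires idle clients to follow the broadcasts. Our constants are not optimized, and we report no experiments. It remains open whether the term $s\sqrt{N\kappa}$ can be improved for exactly sparse models when $\kappa\gg N$.

## Appendix

### A.1 Proof of Theorem 1

*Convergence.* We have $\operatorname{avg}_i\|u_i^\star\|_{(s)}^2\le2\kappa\Delta_0$. Since $G_i$ is $\sigma$-smooth,
$$B_i(0)\le\tfrac\sigma2\|y_i^\star\|^2\le\sigma\|w^\star\|^2+\|u_i^\star\|^2/\sigma.$$
By (5), the initial potential is at most $(3+3c)\kappa\Delta_0\le4\kappa\Delta_0=R^2$.

Every executed stage has $R>\varepsilon$, so Lemma 4 applies inductively. At termination, $\mathbb E\|\hat w-w^\star\|_{(s)}^2\le\varepsilon^2$. There are $\lceil\log_2(2\sqrt{\kappa\Delta_0}/\varepsilon)\rceil$ stages, each with $T=O(1/q+L/\sqrt{qb})$ rounds.

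By Proposition 1, $F-\gamma_w\phi_\rho$ is $\lambda$-smooth. The function $\phi_\rho$ is 1-Lipschitz for $\|\cdot\|_1$. By optimality, the gradient of $F-\gamma_w\phi_\rho$ at $w^\star$ therefore has sup-norm at most $\gamma_w$. Hence
$$F(\hat w)-F(w^\star)\le\tfrac\lambda2\|\hat w-w^\star\|^2+2\gamma_w\|\hat w-w^\star\|_1,$$
which proves (a). The map $\theta_i^1$ is $\omega$-Lipschitz, so $\mathbb E\|\hat\theta_i-\theta_i^\star\|^2\le(\delta+\varepsilon)^2\le2\varepsilon^2$. This proves (b).

*Communication.* Fix a stage. For the analysis, let every client run its solver in every round, so that $\tilde g_i$ is defined for all $i$ and is independent of that round's sampling.

Put $W=(\eta/\sigma)\operatorname{avg}_i\|\tilde g_i\|^2$. Since $\mathbb E\|\tilde g_i-g_i\|^2\le L^2\delta^2$, (5) and (7) give
$$\mathbb E\sum_tW_t\le2\,\mathbb E\sum_t\eta\Gamma_t+2\eta TL^2\delta^2=O(R^2).$$
Note also that $R^2/(a\tau)=s\Lambda T$. We bound the three terms of Lemma 1 for $m_0$, for $m_i$ with $i$ uniform in $\mathcal S$, and for $m_i'$ with $i$ uniform in $\mathcal B$.

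1. For these three messages, $n\|v\|^2/\vartheta$ equals $\eta^2\|e\|^2/\tau$, $c^2q\|\tilde g_i\|^2/\tau$ and $\eta^2\|\tilde g_i\|^2/(b\tau)$, respectively. By (5), each has expectation at most $\mathbb E[\eta\Gamma+W]/\tau$. The first term therefore sums to $O(s\Lambda T)$ over the stage.
2. By (2), the second term has expectation at most $2\mathbb E[A_{t-1}+A_t]/a$ in round $t$, where $A_0=0$. By (7), it also sums to $O(s\Lambda T)$.
3. The third term occurs only for $m_i'$. Its expectation is at most $8b\,\mathbb EW/a^2$, which sums to $O(bs\Lambda^2)$.

Dividing by $T$ gives $O(s\Lambda_b)$ tokens per message. A sampled client sends at most two messages, and the broadcast contains $b+1$. This proves (c). ∎

### A.2 Proof of Theorem 2

*Instances.* Put $k=\lfloor s/5\rfloor$, so that $5k\le s\le9k$, and set
$$\beta=\sqrt{\frac{72\ln(s\kappa)}N}\le\frac12,\qquad n=\max\Big\{s,\Big\lfloor\frac{sL\beta}{4608}\Big\rfloor\Big\}\le d,\qquad t=\frac{96\varepsilon}{\kappa\beta\sqrt k},\qquad\gamma_w=\frac{\lambda t\beta}3 .$$
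Client $i$ holds $\chi_i\in\{\pm1\}^n$, padded with zeros, and $\ell_i(\theta)=\frac\mu2\|\theta-t\chi_i\|^2$. The optimality conditions give
$$w^\star=\kappa t\operatorname{soft}_{\beta/3}(\operatorname{avg}_i\chi_i),\qquad\theta_i^\star=\omega w^\star+t\chi_i,\qquad u_i^\star=-Lt\chi_i .$$
For $U\subseteq[n]$, let $\mathbb P_U$ make the signs $\chi_{ij}$ independent, with mean $\beta\mathbf 1_{\{j\in U\}}$.

Suppose that $|U|=k$. By Hoeffding's inequality, all $n$ column averages lie within $\beta/3$ of their means, except with probability $2ne^{-N\beta^2/18}\le2/125$. On this event, $w^\star$ has support $U$, and its nonzero entries lie in $[32\varepsilon/\sqrt k,\,96\varepsilon/\sqrt k]$.

The instance is then admissible. If $n=s$, we have $\zeta_s=0$, and otherwise $\zeta_s\le Ltn/\sqrt s\le\varepsilon/16$. The bound $\Delta_0$ holds because $\|w^\star\|_{(s)}\le96\varepsilon\le6\varepsilon\sqrt N$ and $\|t\chi_i\|_{(s)}=tn/\sqrt s\le29\varepsilon\sqrt N$.

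*The protocol finds most of $U$.* Let $\hat U$ index the $k$ largest of $\hat w_1,\dots,\hat w_n$. Pair each element of $U\setminus\hat U$ with a distinct element of $\hat U\setminus U$. In each pair, some coordinate has error at least $16\varepsilon/\sqrt k$. Thus $\|\hat w-w^\star\|\le4\varepsilon$ implies $|U\setminus\hat U|\le k/16$.

Now draw $U$ uniformly of size $k-1$, and draw $j$ uniformly from $[n]\setminus U$. Given $U\cup\{j\}$, the index $j$ is uniform in that set. Hence
$$\mathbb E_{U,j}\,\mathbb P_{U\cup\{j\}}(j\in\hat U)\ge\tfrac{123}{125}\cdot\tfrac78\cdot\tfrac{15}{16}>\tfrac12,\qquad \mathbb E_{U,j}\,\mathbb P_U(j\in\hat U)\le\frac k{n-k+1}\le\tfrac14 .$$
Let $\Pi$ consist of the transcript together with the shared and server randomness, and let $\mathbb P_U^\Pi$ be its law. The inequalities of Pinsker and Jensen give
$$\mathbb E_{U,j}\operatorname{KL}\big(\mathbb P_U^\Pi\,\|\,\mathbb P_{U\cup\{j\}}^\Pi\big)\ge\tfrac18.\tag{8}$$

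*Information bound.* Fix $U$ and work under $\mathbb P_U$. Given the shared and server randomness, the probability of a transcript is a product of one factor per client. The vectors $\chi_i$ therefore remain independent given $\Pi$.

For $j\notin U$, put $\nu_{ij}=\mathbb E[\chi_{ij}\mid\Pi]$, which has mean zero. The density of $\mathbb P^\Pi_{U\cup\{j\}}$ with respect to $\mathbb P_U^\Pi$ is
$$\mathbb E\Big[\prod_i(1+\beta\chi_{ij})\,\Big|\,\Pi\Big]=\prod_i(1+\beta\nu_{ij}).$$
Since $-\ln(1+x)\le-x+x^2$ for $|x|\le\frac12$, the divergence in (8) is at most $\beta^2\sum_i\mathbb E\nu_{ij}^2$.

Pinsker's inequality gives $\mathbb E\nu_{ij}^2\le2I(\chi_{ij};\Pi)$. Independence of the signs gives $\sum_{i,j}I(\chi_{ij};\Pi)\le I(\chi;\Pi)\le M\ln2$. Substituting into (8),
$$\frac18\le\frac{2\beta^2M\ln2}{n-k+1}.$$
Thus $M=\Omega(n/\beta^2)=\Omega(s/\beta^2+sL/\beta)$, which proves the first claim. Taking $n=s$ throughout proves the second. ∎

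### A.3 Proof of Proposition 1

The function $\ell_i^\circ=\ell_i+\gamma\phi_\rho-\frac\mu2\|\cdot\|^2$ is convex. Define
$$f_i^\alpha(y)=\frac L\lambda\min_\theta\Big\{\ell_i^\circ(\theta)+\frac{\alpha\mu}2\|\theta-\omega y\|^2\Big\}.$$
The minimizer is $\theta_i^\alpha(y)$. As a rescaled Moreau envelope, $f_i^\alpha$ is convex and $\alpha\omega L$-smooth, with gradient $\alpha L(\omega y-\theta_i^\alpha(y))$. Expanding the square gives $f_i^1+r=(L/\lambda)F_i$, which proves (a).

For (b), the identity
$$\min_x\Big\{\frac L{2\omega}\|\theta-\omega x\|^2+\frac\sigma2\|x-y\|^2\Big\}=\frac{\alpha L}{2\omega}\|\theta-\omega y\|^2$$
shows that $G_i=f_i^\alpha$. ∎

### A.4 Proof of Lemma 1

Consider a coordinate with $|v_j|>\vartheta/n$. Then $|v_j|\ge\tau/T\ge aT^{-2}$. Its expected number of tokens is $|v_j|/J_j$, which equals $|v_j|/a$ when $J_j=a$.

Suppose that $J_j<a$. Then the grid $2J_j\mathbb Z$ violates the variance condition. Rounding to that grid has variance at most $\min\{J_j^2,\,2J_j|v_j|\}$. Therefore
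$$J_j>\min\Big\{|v_j|,\frac a{2n}\Big\}\ge aT^{-2},\qquad\frac{|v_j|}{J_j}\le\max\Big\{2p_j,\frac{8n^2v_j^2}{a^2}\Big\}.$$
The first inequality leaves $O(\Lambda)$ possible exponents, which gives the token length.

If $n=1$, the variance bound $a^2/4$ holds on every allowed grid, so the second entry of the maximum can be omitted. Finally,
$$\frac{|v_j|}a+2p_j\le\frac{3|v_j|}a+2(p_j-T^{-2})\le\frac{3nv_j^2}{a\vartheta}+2(p_j-T^{-2}).$$
Summing over $j$ completes the proof. ∎

### A.5 Proof of Lemma 2

(a) We have $\psi(x)\ge\frac12(|x|-a\Lambda)_+^2$. Taking conjugates gives $\psi^*(y)\le y^2/2+a\Lambda|y|$, and $a\Lambda=R/\sqrt s$.

(b) The claim is a sum over coordinates, so we take $d=1$. Let $\xi$ be the sum of the messages. Since $\psi$ is convex and 1-smooth,
$$D(X^+)-D(X)\le(x^+-x^\star)(X^+-X)-\tfrac12(x^+-x)^2 .$$
Here $X^+-X=\xi-2\vartheta\varsigma$ for some $\varsigma\in\partial|\cdot|(X^+)$, and $\varsigma\psi'(X^+)=|\psi'(X^+)|$.

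Write $\xi=m+Z$ with $m=\mathbb E\xi$. The discarded entries give $|m-\sum_kv_k|\le\vartheta$. Using $|x^+-x^\star|\le|\psi'(X^+)|+|x^\star-x^0|$, we obtain
$$D(X^+)-D(X)\le\Big(\sum_kv_k+Z\Big)(x^+-x^\star)-\tfrac12(x^+-x)^2-\vartheta|\psi'(X^+)|+3\vartheta|x^\star-x^0| .$$

It remains to bound the term containing $Z$. Let $\Phi=\psi'\circ\operatorname{soft}_{2\vartheta}$, so that $0\le\Phi'\le\pi\le1$ almost everywhere. The expectation of that term is
$$\mathcal N=\mathbb E\big[Z\,(\Phi(X+m+Z)-\Phi(X+m))\big].$$
The variable $Z$ is a sum of independent centered terms, each bounded by $a$ in absolute value. By Definition 1,
$$\mathbb EZ^2\le\min\Big\{\frac1p\sum_kv_k^2,\ \frac{a^2}{4n}\Big\}.$$

If $|m|>a$, then $\mathcal N\le\mathbb EZ^2\le m^2/n\le\sum_kv_k^2$, by the Cauchy–Schwarz inequality.

If $|m|\le a$, put $Y=Z/a$. By (2) and the inequality $|y|(e^{|y|}-1)\le2\sinh^2y=\cosh(2y)-1$,
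$$\mathcal N\le\exp(1)\,\pi(X)\,a^2\,\mathbb E[\cosh(2Y)-1].$$
For $|y|\le1$, we have $e^{2y}\le1+2y+4.39y^2$. Independence then gives
$$\mathbb Ee^{\pm2Y}\le\exp(4.39\,\mathbb EY^2)\le1+8\,\mathbb EY^2.$$
The last step uses convexity, $\mathbb EY^2\le\frac14$ and $\exp(4.39/4)<3$. Hence $\mathcal N\le22\pi(X)\,\mathbb EZ^2\le22\pi(X)\sum_kv_k^2/p$. ∎

### A.6 Proof of Lemma 3

In this proof each iterate denotes its difference from its optimal value. Thus $w,w',w^+,w^0$ are measured from $w^\star$; the vectors $u_i,h_i,h_i',h_i^+,h_i^0$ from $u_i^\star$; and $y_i,z_i,z_i^+$ from $y_i^\star$. The argument of $B_i$ is shifted in the same way. The formulas for $y_i$, $z_i^+$ and $g_i$ are unchanged.

As in A.1, $\tilde g_i$ is defined for all clients. Put $\mathcal E^2=\operatorname{avg}_i\|\tilde g_i-g_i\|^2$, so that $\mathbb E\mathcal E^2\le L^2\delta^2$. Write $\bar h=\operatorname{avg}_ih_i$.

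*Step 1: the clients.* The gradient of $G_i$ equals the gradient of $f_i$ at the corresponding proximal point. Cocoercivity of $\nabla f_i$ therefore gives $P_i\ge\|u_i\|^2/L$. Inequality (6) follows from $w'=(w'+e)-e$, $h_i=u_i-g_i$ and $1\le\sigma\le L$.

The definitions of $y_i$ and $z_i^+$ give
$$w'+h_i/\sigma=y_i+b(y_i-z_i)+b(z_i^+-y_i).$$
The function $B_i$ is convex and $\sigma$-smooth, with gradient $u_i$ at $y_i$. Taking the inner product with $u_i$ yields
$$\langle u_i,w'+h_i/\sigma\rangle\ge\langle u_i,y_i\rangle+b\big(B_i(z_i^+)-B_i(z_i)\big)-\frac\sigma{2b}\|w'-w\|^2 .$$
Substituting $\langle u_i,y_i\rangle=P_i+\|u_i\|^2/\sigma$ and $u_i=h_i+g_i$, we get
$$b\big(B_i(z_i^+)-B_i(z_i)\big)+\langle g_i,h_i/\sigma-w'\rangle\le\langle h_i,w'\rangle-\frac{\|g_i\|^2}\sigma-P_i+\frac\sigma{2b}\|w'-w\|^2.\tag{9}$$

*Step 2: the server.* Compare the optimality condition of the proximal step with $-\operatorname{avg}_iu_i^\star\in\partial r(w^\star)$. Strong monotonicity of $\partial r$ gives $\langle-\bar h-e,w'+e\rangle\ge\|w'+e\|^2/L$. Combining this with the average of (9),
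$$b\operatorname{avg}_i\big[B_i(z_i^+)-B_i(z_i)\big]+\operatorname{avg}_i\langle g_i,h_i/\sigma-w'\rangle+\langle e,w'+\bar h\rangle\le-\Gamma+\frac\sigma{2b}\|w'-w\|^2.\tag{10}$$

*Step 3: the compressed updates.* We apply Lemma 2(b) to each update, conditionally on its inputs. Each application produces two $\ell_1$ terms, which we omit from (12)–(14) and restore in Step 4. An update with threshold $\tau/q$ occurs with probability $q$. The expected total of the omitted terms is therefore at most
$$-\tau\,\mathbb EA+6\tau\big(\|w^0\|_1+\operatorname{avg}_i\|h_i^0\|_1\big)\le-\tau\,\mathbb EA+6\tau\sqrt{2s\Psi}.\tag{11}$$

For the update from $X$ to $X'$, let $\xi=\frac1b\sum_{i\in\mathcal B}\tilde g_i-\operatorname{avg}_i\tilde g_i$. Given the $\tilde g_i$, this vector has mean zero and second moment at most $\operatorname{avg}_i\|\tilde g_i\|^2/b$. Since $w$ does not depend on $\mathcal B$,
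$$-\eta\,\mathbb E\langle\xi,w'\rangle=-\eta\,\mathbb E\langle\xi,w'-w\rangle\le\mathbb E\big[\eta^2\|\xi\|^2+\tfrac14\|w'-w\|^2\big].$$
Thus this update contributes at most
$$\mathbb E\Big[-\eta\operatorname{avg}_i\langle\tilde g_i,w'\rangle-\tfrac14\|w'-w\|^2+\frac{24\eta^2}b\operatorname{avg}_i\|\tilde g_i\|^2\Big].\tag{12}$$

For the update from $H_i$ to $H_i'$, use
$$\langle c\tilde g_i,h_i'\rangle\le\langle c\tilde g_i,h_i\rangle+c^2\|\tilde g_i\|^2+\tfrac14\|h_i'-h_i\|^2.$$
Client $i$ is sampled with probability $q$, and $cq=\eta/\sigma$. These updates contribute at most
$$\mathbb E\operatorname{avg}_i\Big[\frac\eta\sigma\langle\tilde g_i,h_i\rangle-\tfrac14\|h_i'-h_i\|^2+\frac{24c\eta}\sigma\|\tilde g_i\|^2\Big].\tag{13}$$

For the updates by $m_0$, put $v=\eta e$. Young's inequality gives
$$\langle v,w^+\rangle-\tfrac12\|w^+-w'\|^2\le\langle v,w'\rangle+\tfrac12\|v\|^2,$$
$$\langle v,h_i^+\rangle-\tfrac12\|h_i^+-h_i'\|^2\le\langle v,h_i\rangle+\tfrac32\|v\|^2+\tfrac14\|h_i'-h_i\|^2 .$$
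The weights of $m_0$ dominate both $\pi(X')$ and $\operatorname{avg}_i\pi(H_i')$. The quadratic terms from Lemma 2 therefore total at most $46\|v\|^2$, and these updates contribute at most
$$\mathbb E\Big[\eta\langle e,w'+\bar h\rangle+48\eta^2\|e\|^2+\tfrac14\operatorname{avg}_i\|h_i'-h_i\|^2\Big].\tag{14}$$

*Step 4: summation.* Add (11)–(14), and apply $\eta$ times (10). The terms $\|h_i'-h_i\|^2$ cancel. The coefficient of $\|w'-w\|^2$ is $\eta\sigma/(2b)-\frac14\le0$. By (5) and $48c\le\frac14$, the remaining positive quadratic terms are at most
$$\frac\eta4\Big(\frac{\operatorname{avg}_i\|\tilde g_i\|^2}\sigma+\|e\|^2\Big)\le\frac\eta2\Gamma+\frac\eta2\mathcal E^2 .$$
By (6), replacing $\tilde g_i$ with $g_i$ in the inner products costs at most
$$\eta\operatorname{avg}_i\langle\tilde g_i-g_i,h_i/\sigma-w'\rangle\le2\eta\mathcal E\sqrt{L\Gamma}\le\frac\eta4\Gamma+4\eta L\mathcal E^2 .$$
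Therefore
$$\mathbb E[V^+-V]\le\mathbb E\big[-\eta\Gamma/4-\tau A+5\eta L\mathcal E^2\big]+6\tau\sqrt{2s\Psi},$$
and $\mathbb E\mathcal E^2\le L^2\delta^2$ finishes the proof. ∎

### A.7 Proof of Lemma 4

By Lemma 2(a), the stage starts with $V\le\Psi+R\sqrt{2\Psi}$. Sum Lemma 3 over the $T$ rounds. Since $V\ge0$, $\tau T=R/\sqrt s$ and $\eta T\le2^{15}L$,
$$\mathbb E\sum_t(\eta\Gamma_t/4+\tau A_t)\le\mathbb E\big[\Psi+7R\sqrt{2\Psi}\big]+5\cdot2^{15}\kappa^2\delta^2\le(2+7\sqrt2)R^2\le12R^2 .$$
This is (7). In particular, $\bar\Gamma=\frac1T\sum_t\Gamma_t$ satisfies $L\,\mathbb E\bar\Gamma\le48R^2/2^{14}$.

Next we bound the effect of pruning. For any $v$ and $v^\star$, put $\zeta=\|v^\star-\operatorname{Top}_sv^\star\|_{(s)}$. Since $\operatorname{Top}_sv$ is a closest $s$-sparse vector to $v$,
$$\|\operatorname{Top}_sv-\operatorname{Top}_sv^\star\|\le2\|v-\operatorname{Top}_sv^\star\|\le2\|v-v^\star\|+2\zeta.$$
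On $2s$-sparse vectors, $\|\cdot\|_{(s)}\le\sqrt2\|\cdot\|$. Hence
$$\|\operatorname{Top}_sv-v^\star\|_{(s)}^2\le\big(2\sqrt2\|v-v^\star\|+(2\sqrt2+1)\zeta\big)^2\le16\|v-v^\star\|^2+30\zeta^2 .$$
By Jensen's inequality and (6), the new centers contribute at most $32L\bar\Gamma+30\zeta_s^2$ to $\Psi^{\rm new}$.

For the remaining term, convexity and Lemma 3 give
$$B_i(y_i)\le\langle u_i-u_i^\star,y_i-y_i^\star\rangle=P_i+\|u_i-u_i^\star\|^2/\sigma\le2LP_i/\sigma.$$
By Jensen's inequality and $\eta b\le c\sigma$, the new $z_i$ contribute at most $L\bar\Gamma$. Altogether,
$$\mathbb E\Psi^{\rm new}\le\Big(\frac{33\cdot48}{2^{14}}+\frac{30}{256}\Big)R^2\le\frac{R^2}4 .\qquad∎$$
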